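# Sensitivity Alone Suffices: No Dimensional Coresets for Every Convex Linear Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensitivity sampling bounds the size of a coreset by the total sensitivity $S$ together with a second parameter, a VC dimension or a Rademacher complexity. We show that for convex losses of linear models the second parameter is unnecessary. For arbitrary non-negative convex losses, with a Euclidean regularizer or with none, $\tilde O(S^2/\varepsilon^2)$ samples give relative error $\varepsilon$. No Lipschitz, smoothness or growth condition is assumed, and the dimension may be infinite. The only other dependence on the instance is doubly logarithmic in the range of objective values to be preserved, and this is unavoidable. The bound is optimal up to logarithms, already for logistic regression and SVMs. We also determine the exponent of $S/\varepsilon$ for every norm regularizer. The key tool is a geometric theorem: small total sensitivity forces small fat-shattering dimension.

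## 1 Introduction

A coreset replaces a data set by a small weighted sample on which every model has nearly the same loss. The standard construction is sensitivity sampling (Langberg & Schulman, 2010; Feldman & Langberg, 2011). Each point is drawn in proportion to the largest share of the objective it can ever contribute, and these shares add up to the total sensitivity $S$. The general theory asks for $\tilde O(S\cdot\mathsf{VC}/\varepsilon^2)$ samples (Feldman et al., 2020). For linear models the dimension $\mathsf{VC}$ grows with the ambient dimension $d$, so the bound says nothing about kernel methods.

Alishahi & Phillips (2024) replaced $\mathsf{VC}$ by a Rademacher complexity. For the objective
$$\int\phi(\langle x,w\rangle)\,dP(x)+\|w\|_2^2/k,$$
with data in the unit ball and a standard classification loss $\phi$, they obtained coresets of size $O(k^3/\varepsilon^2)$. Alishahi et al. (2026) improved this to $O(k^2/\varepsilon^2)$, and to $\tilde O(k/\varepsilon^2)$ for the logistic loss. They showed that these sizes are nearly optimal for the worst data set.

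In both works the dimension disappears because the regularizer confines $w$ to a ball and the loss is Lipschitz. The bounds therefore diverge as the regularization is removed, even when $S$ stays small. They also exclude non-Lipschitz losses, such as the squared hinge and exponential losses.

This raises a more basic question: *does sensitivity sampling need a second parameter at all?* For arbitrary function families it does, since any family with values in $[1,2]$ has $S\le2$. For the unregularized losses $|r|^p$ it does not (Woodruff & Yasuda, 2023). We answer the question for all convex losses of linear models.

**Main Results.**

- Sensitivity sampling needs only $\tilde O(S^2/\varepsilon^2)$ samples for every convex loss, even one that changes from point to point (Theorem 1.1).
- No choice of weighted subset does better in general. For a non-Euclidean regularizer, the optimal exponent is determined by the type of the dual norm (Theorems 1.4 and 1.6).
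- On each individual instance, a trimmed total sensitivity determines the cost of the best importance sampling scheme, essentially up to squaring (Theorem 1.7).

*Table 1: Coreset sizes, omitting $\varepsilon^{-2}$ and logarithmic terms. Rows 2 and 3 assume data in the unit ball and $\phi(0)>0$.*

| Loss | Regularizer | Size | Reference |
|---|---|---|---|
| any family | any | $S\cdot\mathsf{VC}$ | Feldman et al. (2020) |
| logistic, hinge, sigmoid | $\Vert w\Vert_2^2/k$ | $k^3$ | Alishahi & Phillips (2024) |
| Lipschitz | $\Vert w\Vert_2^2/k$ | $k^2$; $k$ for logistic, sigmoid | Alishahi et al. (2026) |
| $\lvert r\rvert^p$ | none | $S^{\max(2/p,\,2-2/p)}$ | Woodruff & Yasuda (2023) |
| **any convex** | **Euclidean or none** | $S^2$ | **Theorem 1.1** |

### 1.1 Preliminaries

Let $P$ be a probability measure on $\mathcal X$ and let $\mathcal W$ be a real vector space. A *convex linear model* assigns to each $x\in\mathcal X$ a linear functional $u_x$ on $\mathcal W$ and a convex function $\phi_x:\mathbb R\to[0,\infty)$. Its losses and objective are
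$$f_x(w)=\phi_x(u_x(w)),\qquad F(w)=\int f_x(w)\,dP(x)+\|w\|^p .$$
Here $p\ge1$, and $\|\cdot\|$ is a seminorm that absorbs the regularization strength. The seminorm is *Euclidean* if it comes from a positive semidefinite inner product. This includes RKHS norms, unpenalized intercepts, and the zero regularizer. We assume that $F$ is finite and that the functions and suprema below are measurable.

An *upper sensitivity function* is a function $s\ge0$ with $f_x(w)\le s(x)F(w)$ for all $x$ and $w$. Its *total sensitivity* is $S=\int s\,dP$, and we take $1\le S<\infty$. Points with $s(x)=0$ have zero loss and are ignored. An *$s$-sensitivity sample* consists of iid draws $x_1,\dots,x_m$ from $dQ=(s/S)\,dP$. It defines
$$\hat F(w)=\sum_{i=1}^m\frac{S}{m\,s(x_i)}f_{x_i}(w)+\|w\|^p .$$
Any other weighted subset of the data defines $\hat F$ in the same way.

The subset is an *$\varepsilon$-coreset* if $|\hat F-F|\le\varepsilon F$ everywhere. For $0<t_0\le t_1$, it is an *$\varepsilon$-coreset on $[t_0,t_1]$* if
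$$|\hat F(w)-F(w)|\le\varepsilon\max(F(w),t_0)\qquad\text{whenever }F(w)\le t_1 .$$
This range has $\Lambda=1+\lceil\log_2(t_1/t_0)\rceil$ dyadic *levels*.

A class $\mathcal G$ *$\gamma$-shatters* $x_1,\dots,x_n$ if there are thresholds $r_l$ such that, for every $\sigma\in\{\pm1\}^n$, some $g\in\mathcal G$ has $\sigma_l(g(x_l)-r_l)\ge\gamma$ for all $l$. The largest such $n$ is $\mathrm{fat}_\gamma(\mathcal G)$.

We write $r_+=\max(r,0)$, and $|z|$ for the Euclidean norm on $\mathbb R^n$. The letter $C$ denotes universal constants that may change from line to line.

### 1.2 Our Contributions

**Theorem 1.1.** *Consider any convex linear model with a Euclidean seminorm and $1\le p\le2$. Let $\varepsilon,\delta\in(0,1)$. An $s$-sensitivity sample of size*
$$m\ \ge\ \frac{C}{\varepsilon^2}\Big(S^2\log^5\frac{2S}{\varepsilon}+S\log\frac{2\Lambda}{\delta}\Big)$$
*is an $\varepsilon$-coreset on $[t_0,t_1]$ with probability at least $1-\delta$.*

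The dependence on $\Lambda$ is of lower order unless $t_1/t_0$ is doubly exponential in $S$. If the losses and the regularizer are positively homogeneous of a common degree, one level gives a full $\varepsilon$-coreset by scaling. If $s$ is constant, the sample is drawn from $P$ itself, and the theorem is a sample complexity bound.

Appendix C shows that the $\log\Lambda$ term cannot be dropped in general. It also shows that the theorem fails for the sigmoid loss and for convex functions of two linear forms.

**Well-behaved regularizers.** The proof applies beyond Euclidean seminorms.

**Definition 1.2.** Let $q\ge2$ and $\tau\ge1$. A seminorm is *$(q,\tau)$-regular* if, for every $n$ and all linear functionals $\zeta_1,\dots,\zeta_n$ with $|\zeta_i(w)|\le\|w\|$,
$$\mathbb E\sup_{\|w\|\le1}\sum_{i=1}^n g_i\,\zeta_i(w)\le\tau n^{1-1/q},$$
where the $g_i$ are independent standard Gaussians.

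Euclidean seminorms are $(2,1)$-regular. The $\ell_1^d$ norm and the nuclear norm on $d\times d$ matrices are $(2,O(\sqrt{\log 2d}))$-regular.

We split each loss into two monotone parts. Put $\phi_x^+(r)=\inf_{r'\ge r}\phi_x(r')$ and $\phi_x^-=\phi_x-\phi_x^+$. Both are convex and non-negative. The first is non-decreasing and the second is non-increasing. For $t>0$ define
$$\mathcal G_t^\pm=\Big\{x\mapsto\frac{\phi_x^\pm(u_x(w))}{8t\,s(x)}\ :\ F(w)\le t\Big\}.$$
These are rescaled pieces of the $s$-augmented family of Alishahi & Phillips (2024). Our main tool says that their complexity is controlled by $S$.

**Theorem 1.3.** *If the seminorm is $(q,\tau)$-regular, then for all $t,\gamma>0$,*
$$\mathrm{fat}_\gamma(\mathcal G_t^\pm)\le\frac{CS\sqrt{\log(2pS)}}{\gamma}+\Big(\frac{24p\tau}{\gamma}\Big)^q .$$

**Theorem 1.4.** *If the seminorm is $(q,\tau)$-regular and $p\ge1$, the conclusion of Theorem 1.1 holds whenever*
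$$m\ge\frac{CS^2\log^5(2m)}{\varepsilon^2}+\Big(\frac{Cp\tau S\log^2(2m)}{\varepsilon}\Big)^q+\frac{CS}{\varepsilon^2}\log\frac{2\Lambda}\delta .\tag{1}$$

**Bounds for specific $\phi$.** For regularized classification we obtain a guarantee for all $w$.

**Corollary 1.5.** *Let $P$ be a distribution on a Hilbert space with $E_1=\int\|x\|_2\,dP<\infty$. Let $\phi\ge0$ be convex and $1$-Lipschitz with $\phi(0)>0$, such as the logistic or hinge loss. Put $\Gamma=1+kE_1^2/\phi(0)$. For the objective $\int\phi(\langle x,w\rangle)\,dP+\|w\|_2^2/k$, an $s$-sensitivity sample of size*
$$m\ge\frac{C}{\varepsilon^2}\Big(S^2\log^5\frac{2S}{\varepsilon}+S\log\frac{\log(4\Gamma)}{\delta}\Big)$$
*is an $\varepsilon$-coreset with probability at least $1-\delta$.*

Here $S$ is the total sensitivity of the data at hand. For the logistic and hinge losses on the unit ball it is always $O(1+k)$, and it can be far smaller.

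For example, let $x=(\pm\sqrt{\lambda_j})_{j\ge1}$ with $\sum_j\lambda_j\le1$, where the law of the signs dominates a constant multiple of the uniform law. Khintchine's inequality gives $F(w)\gtrsim1+(\sum_j(\lambda_j+1/k)w_j^2)^{1/2}$. By Cauchy–Schwarz, a constant $s$ works with $S^2=O(1+\sum_j\lambda_j/(\lambda_j+1/k))$. For $\lambda_j=2^{-j}$ this is $O(\log k)$, although $d=\infty$.

**Optimality.**

**Theorem 1.6.** *The following bounds hold for arbitrary weighted subsets of the data.*

*(a) Take the logistic or hinge loss with regularizer $\|w\|_2^2/k$. For all $S\ge3$ and $\varepsilon\le1/40$, some instance of total sensitivity $S$ requires $\Omega(S^2/\varepsilon^2)$ points.*

*(b) Take the same losses with no regularizer, and $\varepsilon<1/5$. For every $N$, some instance in dimension $2N$ with total sensitivity $3N$ requires more than $N^2/2$ points.*

*(c) Let $\mathcal W$ be an infinite-dimensional Banach space whose norm is the regularizer. Let $q_0\in[2,\infty]$ be conjugate to the supremum of the types of $\mathcal W^*$. For every $q>q_0$ the norm is $(q,\tau)$-regular for some $\tau$. Conversely, if $\varepsilon\le1/2$ and $n^{1/q_0}<S/(12\varepsilon)$, some homogeneous instance of total sensitivity $S$ requires more than $n$ points.*

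Thus the optimal exponent of $S/\varepsilon$ is $q_0$. A bound in terms of $S$ alone exists exactly when the dual space has non-trivial type.

**Sample complexity of each instance.** Let $P$ have finite support $\mathcal X$, and let $s^*(x)=\sup_{F(w)>0}f_x(w)/F(w)$. Define the *trimmed total sensitivity*
$$S_\eta=\min\Big\{\int_U s^*\,dP\ :\ U\subseteq\mathcal X,\ \int_{\mathcal X\setminus U}f_x(w)\,dP\le\eta F(w)\text{ for all }w\Big\}.$$

**Theorem 1.7.** *In the setting of Theorem 1.1, let $\varepsilon\le1/4$.*

*(a) Suppose $m$ iid draws from some $Q$, with weights $P(x)/(mQ(x))$, form an $\varepsilon$-coreset with probability at least $1-\varepsilon$. Then $m\ge S_{2\varepsilon}/2$.*

*(b) Some such scheme gives a $3\varepsilon$-coreset on $[t_0,t_1]$ with probability at least $1-\delta$, using the sample size of Theorem 1.1 with $S=1+2S_{2\varepsilon}$.*

## 2 Proofs of Main Results

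The standard results used below are stated in Appendix B.

### 2.1 Proof of Theorem 1.3

A convex loss can be so steep that it acts as a wall. A sublevel set of $F$ can then be a cube or a simplex, and neither the contraction lemma nor Euclidean geometry applies to it. The next lemma shows that walls must be paid for in sensitivity.

**Lemma 2.1.** *Let $\mu$ be a measure of finite total mass $M\ge1$. Let the $u_j$ be linear, and let the $h_j:\mathbb R\to[0,\infty)$ be convex and non-decreasing. Let*
$$G(w)=\int h_j(u_j(w))\,d\mu(j)+\|w\|^p$$
*be finite, with a $(q,\tau)$-regular seminorm, and put $K_b=\{G\le b\}$. Assume that $h_j(u_j(w))\le1$ for all $j$ and all $w\in K_8$.*

*Suppose there are affine functions $a_1,\dots,a_n$, points $w_\sigma\in K_1$ for $\sigma\in\{\pm1\}^n$, and $A\ge1$ such that*
$$a_l(w_\sigma)=\sigma_l\qquad\text{and}\qquad a_l\le A\ \text{ on }K_8 .$$
*Then $n\le200AM\sqrt{\log(2pM)}+(24p\tau A)^q$.*

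*Proof.* We find a central point $w_0$, linearize the map $\sigma\mapsto w_\sigma$, and use the linearization to fit an ellipsoid inside $K_8$.

We may assume that no $h_j$ is constant: otherwise replace $u_j$ by $0$ and $h_j(r)$ by $h_j(0)+r_+$. Each $h_j$ then takes a value at most $1$ and tends to infinity, so there is $b_j$ with $h_j(b_j)=2$. The slack $\Delta_j(w)=b_j-u_j(w)$ is positive on $K_8$.

**Step 1: a central point.** Let $\pi$ be the uniform law on $\{\pm1\}^n$. For a law $\nu$ put $w_\nu=\mathbb E_\nu w_\sigma\in K_1$. Among all laws $\nu\ge\pi/2$, choose one maximizing
$$\int\log\frac{\Delta_j(w_\nu)}{\Delta_j(w_\pi)}\,d\mu(j),$$
and set $w_0=w_\nu$. Since $\Delta_j(w_\sigma)/\Delta_j(w_\nu)\le2^{n+1}$, the integrand and its derivatives in $\nu$ are uniformly bounded. So the maximum exists, and we may differentiate under the integral.

The derivative towards $\nu'=(\pi+\delta_\sigma)/2$ is non-positive, which means $\int\Delta_j(w_{\nu'})/\Delta_j(w_0)\,d\mu\le M$. Hence
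$$\int\frac{\Delta_j(w_\sigma)}{\Delta_j(w_0)}\,d\mu\le2M\qquad\text{for every }\sigma.\tag{2}$$

Recenter by putting
$$y_j(v)=\frac{u_j(v)}{\Delta_j(w_0)},\qquad H_j(r)=h_j\big(u_j(w_0)+r\Delta_j(w_0)\big).$$
Then $G(w_0+v)=\int H_j(y_j(v))\,d\mu+\|w_0+v\|^p$. Also $\int H_j(0)\,d\mu\le1$ and $\|w_0\|,\|w_\sigma\|\le1$. Since $H_j(1)=2$, convexity and monotonicity give
$$H_j(r)\le H_j(0)+2r_+\qquad(r\le1).\tag{3}$$

Call $v$ *admissible* if $y_j(v)\le1$ for all $j$. If $w_0+v\in K_8$, then $v$ is admissible. We use the following observation twice.

> $(\star)$ Suppose $G(w_0+\theta v)<8$ for every $\theta\in[0,1]$ such that $\theta v$ is admissible. Then $w_0+v\in K_8$, and so $v$ is admissible.

Indeed, $G$ is finite and convex, hence continuous on lines. If $G(w_0+v)>8$, then $G(w_0+\theta v)=8$ for some $\theta\in(0,1)$. This $\theta v$ is admissible, a contradiction.

**Step 2: the point is central for every loss.** Put
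$$Y_j(\sigma)=y_j(w_\sigma-w_0)=1-\frac{\Delta_j(w_\sigma)}{\Delta_j(w_0)}<1.$$
Let $\eta=1/(2pM)$ and $v=-\eta(w_\sigma-w_0)$. If $\theta v$ is admissible, then (2) and (3) give
$$G(w_0+\theta v)\le1+4\eta M+(1+2\eta)^p\le3+e<8 .$$
By $(\star)$, $v$ is admissible, that is, $-\eta Y_j(\sigma)\le1$. The average bound (2) has become a pointwise one:
$$|Y_j(\sigma)|\le2pM\qquad\text{for all }j,\sigma.\tag{4}$$

**Step 3: linearization.** Define $V:\mathbb R^n\to\mathcal W$ and $\xi_j\in\mathbb R^n$ by
$$Vz=\mathbb E_\pi[\langle\sigma,z\rangle w_\sigma],\qquad\xi_j=\mathbb E_\pi[Y_j(\sigma)\,\sigma].$$
Then
$$y_j(Vz)=\langle\xi_j,z\rangle,\qquad a_l(w_0+Vz)=a_l(w_0)+z_l .\tag{5}$$

Let $\alpha_j=\mathbb E_\nu(Y_j)_+$ and $\beta_j=(\alpha_j+1/M)/2\in(0,1]$. Since $\mathbb E_\nu Y_j=0$ and $\pi\le2\nu$, we have $\mathbb E_\pi|Y_j|\le4\alpha_j$.

Put $\rho=\sqrt{2\log(2pM^2)}\ge1$. For a unit vector $z$, Hoeffding's inequality gives $\mathbb E_\pi(|\langle\sigma,z\rangle|-\rho)_+\le2e^{-\rho^2/2}$. Together with (4), this yields
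$$\langle\xi_j,z\rangle\le\rho\,\mathbb E_\pi|Y_j|+2pM\cdot2e^{-\rho^2/2}\le4\rho\alpha_j+\frac2M .$$
Therefore
$$|\xi_j|\le8\rho\beta_j .\tag{6}$$

Next we show that moving each loss by $\beta_j$ is cheap. By Jensen's inequality,
$$H_j(\alpha_j)\le\mathbb E_\nu H_j((Y_j)_+)\le\mathbb E_\nu H_j(Y_j)+H_j(0).$$
Since every $w_\sigma$ lies in $K_1$, this gives $\int H_j(\alpha_j)\,d\mu\le2$. By (3), $\int H_j(1/M)\,d\mu\le3$. Convexity now gives
$$\int H_j(\beta_j)\,d\mu\le\tfrac52 .\tag{7}$$
Each loss also has a quadratic majorant:
$$H_j(r)\le H_j(\beta_j)+\frac{2r^2}{\beta_j}\qquad(r\le1).\tag{8}$$
For $r\le\beta_j$ this is monotonicity. For $r>\beta_j$ it follows from (3).

**Step 4: the regularizer.** Choose orthonormal $z_1,z_2,\dots\in\mathbb R^n$ greedily, each maximizing $\|Vz\|$ among unit vectors orthogonal to the earlier ones. Let $N=\lceil n/2\rceil$. By Hahn–Banach there are functionals $\zeta_i$ with $|\zeta_i|\le\|\cdot\|$ and $\zeta_i(Vz_i)=\|Vz_i\|$. Then
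$$N\|Vz_N\|\le\mathbb E_\pi\sum_{i\le N}\langle\sigma,z_i\rangle\zeta_i(w_\sigma)\le\mathbb E_\pi\sup_{\|w\|\le1}\sum_{i\le N}\langle\sigma,z_i\rangle\zeta_i(w)\le\sqrt2\,\tau N^{1-1/q}.$$
The last step replaces $\sigma$ by a standard Gaussian vector $g$. By Jensen's inequality this costs a factor $1/\mathbb E|g_1|\le\sqrt2$, and the $\langle g,z_i\rangle$ are independent standard Gaussians.

Let $Z=\{z_1,\dots,z_{N-1}\}^\perp$ and $\lambda=2p\tau n^{-1/q}$. We conclude that
$$\dim Z\ge n/2,\qquad\|Vz\|\le\frac\lambda p|z|\quad(z\in Z).\tag{9}$$

**Step 5: an ellipsoid and two traces.** Define a positive definite operator $\Sigma$ on $Z$, and its ellipsoid, by
$$\langle\Sigma z,z\rangle=\int\frac{\langle\xi_j,z\rangle^2}{\beta_j}\,d\mu+\lambda^2|z|^2,\qquad\mathcal E=\{z\in Z:\langle\Sigma z,z\rangle\le1\}.$$
The integral is finite by (6). If $z\in\mathcal E$ and $Vz$ is admissible, then (5), (7), (8) and (9) give
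$$G(w_0+Vz)\le\tfrac52+2+(1+1/p)^p<8 .$$
By $(\star)$, it follows that $w_0+V\mathcal E\subseteq K_8$.

So for $z\in\mathcal E$ we have $\langle\xi_j,z\rangle\le1$ for all $j$. By (5) and $a_l(w_0)\ge-1$, we also have $z_l\le A+1\le2A$. Writing $\Pi$ for the orthogonal projection onto $Z$, these statements read
$$|\Sigma^{-1/2}\Pi\xi_j|\le1,\qquad|\Sigma^{-1/2}\Pi e_l|\le2A .$$

The second inequality gives $\operatorname{tr}\Sigma^{-1}\le4A^2n$. The first, with (6) and $\Sigma\succeq\lambda^2I$, gives
$$\operatorname{tr}\Sigma^{1/2}=\operatorname{tr}(\Sigma^{-1/2}\Sigma)=\int\frac{\langle\Sigma^{-1/2}\Pi\xi_j,\Pi\xi_j\rangle}{\beta_j}\,d\mu+\lambda^2\operatorname{tr}\Sigma^{-1/2}\le8\rho M+\lambda n .$$

Hölder's inequality for the eigenvalues gives $(\dim Z)^3\le(\operatorname{tr}\Sigma^{1/2})^2\operatorname{tr}\Sigma^{-1}$. Hence
$$n\le6A\big(8\rho M+2p\tau n^{1-1/q}\big).$$
So $n\le96A\rho M$ or $n\le(24p\tau A)^q$. Since $\rho\le2\sqrt{\log(2pM)}$, the lemma follows. ∎

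*Proof of Theorem 1.3.* Index the monotone parts by $j=(x,\pm)$. Let $\mu$ equal $8s\,dP$ on each of the two copies of $\mathcal X$, so that $M=16S$. Put
$$u_{x,\pm}=\pm u_x,\qquad h_{x,\pm}(r)=\frac{\phi_x^\pm(\pm r)}{8t\,s(x)}.$$
Multiply the seminorm by $t^{-1/p}$, which preserves regularity. Then $G=F/t$, and the sensitivity inequality gives $h_j(u_j(w))\le1$ on $K_8$.

Suppose that $n$ indices, labelled $l=1,\dots,n$, are $\gamma$-shattered with witnesses $w'_\sigma\in K_1$. Necessarily $\gamma\le1/2$. Put
$$c_l^-=\max_{\sigma_l=-1}u_l(w'_\sigma),\qquad c_l^+=\min_{\sigma_l=1}u_l(w'_\sigma).$$
Then $h_l(c_l^+)-h_l(c_l^-)\ge2\gamma$, so $c_l^+>c_l^-$. Let $a_l$ be the affine function of $u_l$ that equals $\pm1$ at $c_l^\pm$.

If $w\in K_8$ and $a_l(w)\ge1$, convexity gives
$$1\ge h_l(u_l(w))\ge h_l(c_l^+)+\gamma(a_l(w)-1)\ge\gamma\,a_l(w).$$
Thus $a_l\le1/\gamma$ on $K_8$.

Write $a=(a_1,\dots,a_n)$. We have $\sigma_la_l(w'_\sigma)\ge1$ for all $l$ and $\sigma$. For any $\theta\in\mathbb R^n$, choosing $\sigma=\operatorname{sign}\theta$ gives $\langle\theta,a(w'_\sigma)\rangle\ge\|\theta\|_1$. By separation, the convex hull of the points $a(w'_\sigma)$ contains $[-1,1]^n$. As $K_1$ is convex, there are $w_\sigma\in K_1$ with $a(w_\sigma)=\sigma$. Apply Lemma 2.1 with $A=1/\gamma$. ∎

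### 2.2 Proof of Theorems 1.1 and 1.4

The functions in $\mathcal G_t^\pm$ have mean at most $1/S$ under $Q$. In a chaining argument this cancels the factor $S$ in Theorem 1.3.

**Lemma 2.2.** *Let $\mathcal G\subseteq[0,1]^m$ satisfy $\mathrm{fat}_\gamma(\mathcal G)\le a/\gamma+(b/\gamma)^q$ for all $\gamma>0$, where $a,b\ge1$ and $q\ge2$. Let $B=\sup_{g\in\mathcal G}\|g\|_1$ and $L=\log(2m)$. Then*
$$\mathbb E_\sigma\sup_{g\in\mathcal G}|\langle\sigma,g\rangle|\le CL^2\big(\sqrt{aB}+b\,m^{1-1/q}\big).$$

*Proof.* Put $\gamma_*=8bm^{-1/q}\ge m^{-1/2}$. If $\gamma_*>1/2$, the trivial bound $m$ suffices. Otherwise let $I\le\log_2m$ be the largest integer with $2^{-I}\ge\gamma_*$.

For $1\le i\le I$ and $\gamma=2^{-i}$, Fact B.1 gives a $\gamma$-net $\mathcal N_i\subseteq\mathcal G$ in $\ell_\infty$ with
$$\log(2|\mathcal N_i|)\le CL^2\big(a/\gamma+(8b/\gamma)^q\big).$$
Let $\mathcal N_0=\{0\}$, and let $g_i$ be a point of $\mathcal N_i$ nearest to $g$.

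The increment $g_i-g_{i-1}$ has $\ell_\infty$ norm at most $3\gamma$ and $\ell_1$ norm at most $2B$. Its squared Euclidean norm is therefore at most $\min(6\gamma B,9\gamma^2m)$. By Fact B.2, step $i$ contributes at most
$$CL\sqrt{aB+m\gamma^2(8b/\gamma)^q}\le CL\big(\sqrt{aB}+8b\,m^{1-1/q}\big),$$
where we used $8b/\gamma\le m^{1/q}$. The remainder $g-g_I$ contributes at most $2m\gamma_*=16b\,m^{1-1/q}$. Summing over $i$ proves the lemma. ∎

*Proof of Theorem 1.4.* Fix $t$ and a sign, and let
$$D=\sup_{g\in\mathcal G_t^\pm}\Big|\sum_{i=1}^m\big(g(x_i)-\mathbb E_Qg\big)\Big|.$$
Each $g$ takes values in $[0,1]$ and has $\mathbb E_Qg\le1/S$. On the sample, therefore, $B\le m/S+D$.

Condition (1) implies $m\ge pS$, so Theorem 1.3 lets us take $a=CSL$ and $b=24p\tau$. Symmetrization, Lemma 2.2 and Jensen's inequality give
$$\mathbb ED\le CL^2\Big(\sqrt{L(m+S\,\mathbb ED)}+p\tau m^{1-1/q}\Big).$$
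Solving for $\mathbb ED$,
$$\mathbb ED\le C\big(L^{5/2}\sqrt m+L^5S+L^2p\tau m^{1-1/q}\big).$$

Put $r=\log(2\Lambda/\delta)$. By Fact B.3, with probability at least $1-\delta/(2\Lambda)$,
$$D\le2\,\mathbb ED+C\sqrt{mr/S}+Cr\le\frac{\varepsilon m}{32S}.$$
The last inequality holds when the constant in (1) is large enough.

Take a union bound over both signs and the levels $t=2^{-i}t_1$, $0\le i<\Lambda$. Given $w$ with $F(w)\le t_1$, let $t$ be the smallest level with $F(w)\le t$. Then $t\le2\max(F(w),t_0)$, and
$$|\hat F(w)-F(w)|\le\frac{8tS}{m}\cdot2\cdot\frac{\varepsilon m}{32S}=\frac{\varepsilon t}2\le\varepsilon\max(F(w),t_0).\qquad∎$$

*Proof of Theorem 1.1.* Take $q=2$ and $\tau=1$. With a large enough constant, the stated size makes $m/\log^5(2m)$ exceed any prescribed multiple of $S^2/\varepsilon^2$. Hence (1) holds. ∎

**Remark 2.3.** The proof uses the sensitivity inequality only in the form $f_x\le8t\,s(x)$ on $\{F\le8t\}$, for the $\Lambda$ levels $t$. The supremum of $f_x$ on this convex set is determined by the two extreme values of $u_x$. For finite data, $2\Lambda$ convex programs per point thus yield a valid $s$ and a guaranteed sample size, with no further analysis of the loss.

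### 2.3 Proof of Corollary 1.5

If $E_1\|w\|_2\le\phi(0)/2$, then $F(w)\ge\phi(0)/2$. Otherwise the regularizer is at least $\phi(0)^2/(4kE_1^2)$. So $F\ge t_0:=\phi(0)/(4\Gamma)$ everywhere.

Put $t_1=64\Gamma\phi(0)/(\varepsilon\delta)^2$. Then $\Lambda=O(\log(2\Gamma/(\varepsilon\delta)))$. At the stated sample size, Theorem 1.1 handles all $w$ with $F(w)\le t_1$, with failure probability $\delta/2$.

By Markov's inequality, with probability at least $1-\delta/2$,
$$\sum_i\frac{S}{m\,s(x_i)}\le\frac4\delta\qquad\text{and}\qquad\sum_i\frac{S\|x_i\|_2}{m\,s(x_i)}\le\frac{4E_1}\delta .$$
Since $\|w\|_2\le\sqrt{kF(w)}$, the data terms of $F$ and $\hat F$ then both lie between $0$ and $\frac4\delta\big(\phi(0)+E_1\sqrt{kF(w)}\big)$. For $F(w)\ge t_1$, this is at most $\varepsilon F(w)$. ∎

### 2.4 Proof of Theorem 1.6

**(a)** Let $k=(S-2)^2$, $\theta=40\varepsilon$ and $n=\lfloor k/\theta^2\rfloor$. Put mass $1/2$ at the origin and mass $1/(4n)$ at each of $e_1,\dots,e_{2n}$. Then
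$$F(w)\ge\phi(0)/2+\|w\|_2^2/k\ge\|w\|_2/\sqrt k .$$
Hence $f_x(w)\le\phi(0)+\|w\|_2\le(2+\sqrt k)F(w)=SF(w)$.

A subset of at most $n$ points misses a set $B$ of $n$ basis vectors. It gives the same value to the two vectors $w^\pm=\pm\theta\mathbf 1_B$. But $F(w^\pm)\le3$, and
$$F(w^-)-F(w^+)=\tfrac14\big(\phi(-\theta)-\phi(\theta)\big)\ge\theta/4=10\varepsilon .$$
An $\varepsilon$-coreset would force this difference to be at most $6\varepsilon$.

**(b)** Let $e_1,\dots,e_N,e'_1,\dots,e'_N$ be the standard basis. Give each basis vector mass $1/(3N)$, and each pair $e_i+e'_j$ mass $1/(3N^2)$. Both losses satisfy $\phi(r+r')\le\phi(r)+\phi(r')$. So $f_x\le3NF$ for all $x$.

Since $\phi(-cr)/c\to r_+$ as $c\to\infty$, a coreset for $\phi$ is also a coreset for the loss $r_+$. If it has at most $N^2/2$ points, then for some $i$ it misses $e_i+e'_j$ for all $j$ in a set $B$ of size at least $N/2$.

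Let $v$ have coordinate $1$ at $e_i$ and $-1$ elsewhere. Obtain $v'$ from $v$ by setting the coordinates $e'_j$, $j\in B$, to $0$. Under the loss $r_+$, every retained point has the same loss at $v$ and $v'$. The objectives are in the ratio $1+|B|/N\ge3/2$, which forces $\varepsilon\ge1/5$.

**(c)** If $q>q_0$, then $\mathcal W^*$ has type $q/(q-1)$. Conditioning on the magnitudes $|g_i|$ gives the inequality of Definition 1.2.

For the converse, let $r$ be conjugate to $q_0$. By Fact B.4 there are $\zeta_1,\dots,\zeta_{2n}\in\mathcal W^*$ with
$$\tfrac12\|c\|_r\le\Big\|\sum_i c_i\zeta_i\Big\|\le\|c\|_r\qquad\text{for all }c\in\mathbb R^{2n}.$$
Take the uniform measure, the losses $f_i(w)=S|\zeta_i(w)|$ and the regularizer $\|w\|$. Then $f_i\le SF$.

A subset of at most $n$ points misses a set $B$ of $n$ indices. By duality (Helly's lemma), there is $w$ with $\zeta_i(w)=\mathbf 1_B(i)$ for all $i$ and $\|w\|\le3n^{1/q_0}$. Then $\hat F(w)=\|w\|$, while $F(w)=\|w\|+S/2$. Relative error $\varepsilon\le1/2$ requires $\|w\|\ge S/(4\varepsilon)$, contrary to the assumption on $n$. ∎

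### 2.5 Proof of Theorem 1.7

Write $F_U(w)=\int_Uf_x(w)\,dP+\|w\|^p$.

**(a)** Let $U=\{x:P(x)s^*(x)\le2mQ(x)\}$, so that $\int_Us^*\,dP\le2m$. A draw outside $U$ makes $\hat F(w)>2F(w)$ for some $w$. So all draws lie in $U$ whenever the scheme succeeds.

Fix $w$, and delete from $\hat F(w)$ the terms outside $U$. What remains is non-negative and has mean at most $F_U(w)$. It is at least $(1-\varepsilon)F(w)$ with probability at least $1-\varepsilon$. Hence $F_U\ge(1-2\varepsilon)F$, which gives $S_{2\varepsilon}\le2m$.

**(b)** Let $U$ attain $S_{2\varepsilon}$. Then $(1-2\varepsilon)F\le F_U\le F$, so $f_x\le2s^*(x)F_U$. If $S_{2\varepsilon}=0$, the empty sample suffices. Otherwise apply Theorem 1.1 to the losses $f_x\mathbf 1_U(x)$, taking for $s$ the multiple of $s^*\mathbf 1_U$ with total $1+2S_{2\varepsilon}$. The sampling error $\varepsilon$ and the trimming error $2\varepsilon$ add to $3\varepsilon$. ∎

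## 3 Conclusion

For convex linear models, total sensitivity controls both the variance of the estimate for one model and the complexity of the whole family. The dimension in the usual bound $\tilde O(Sd/\varepsilon^2)$ can be replaced by $S$, and the result is optimal in terms of $S$ and $\varepsilon$ up to logarithms.

We have not optimized the logarithms. Special structure can also give smaller bounds on particular instances. For example, the $\tilde O(k/\varepsilon^2)$ logistic bound of Alishahi et al. (2026) is better than Corollary 1.5 when $S\gg\sqrt k$, and worse when $S\ll\sqrt k$.

## A Related Works

The closest result is that of Woodruff & Yasuda (2023). They analyzed sensitivity sampling for unregularized $\ell_p$ subspace embeddings, using the homogeneity and geometry of $\ell_p$. For $p=1$ their bound has the form of Theorem 1.1. Munteanu & Omlor (2024) added $\ell_2$ leverage scores to obtain size $\tilde O((S+d)/\varepsilon^2)$ for $1\le p\le2$. Theorem 1.6(b) shows that no such additive bound, in terms of the true total sensitivity, holds for the logistic or hinge loss.

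Jambulapati et al. (2024) sparsify generalized linear models to nearly $d/\varepsilon^2$ terms under Lipschitz-type and growth conditions. Like us, they work on a range of objective values. Raj et al. (2020) studied localized sensitivities. The instance in Theorem 1.6(a) is the usual basis-vector construction, and lower bounds in terms of $k$ appear in Alishahi et al. (2026).

Several ingredients of our proof are classical.

- Mendelson & Schechtman (2004) related the shattering of linear functionals to cubes and to type.
- The point $w_0$ is a weighted analytic center in the sense of Sonnevend (1986).
- Inequality (6) is a form of the level-one inequality (Talagrand, 1996a).
- Chaining with $\ell_\infty$ nets followed by a self-bounding step has a long history; see Rudelson (1999) and Srebro et al. (2010).

To our knowledge, Lemma 2.1 is new. In particular, so is its use of sensitivity to turn average bounds into pointwise ones, and then into a bound on $\operatorname{tr}\Sigma^{1/2}$.

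## B Main Tools

**Fact B.1** (Alon et al., 1997). For $0<\gamma\le1$, every $\mathcal G\subseteq[0,1]^m$ contains a $\gamma$-net $\mathcal N$ in $\ell_\infty$ with
$$\log|\mathcal N|\le C\big(1+\mathrm{fat}_{\gamma/8}(\mathcal G)\big)\log^2(2m/\gamma).$$

**Fact B.2** (sub-Gaussian maximal inequality). For vectors $v_1,\dots,v_N$ and uniform random signs $\sigma$,
$$\mathbb E\max_i|\langle\sigma,v_i\rangle|\le\sqrt{2\log(2N)}\,\max_i|v_i|.$$

**Fact B.3** (Talagrand, 1996b; Bousquet, 2002). Let $\mathcal G$ be a class of $[0,1]$-valued functions with variances at most $v$. Let $D=\sup_{g}|\sum_{i\le m}(g(x_i)-\mathbb Eg)|$ for iid $x_i$. For $r>0$, with probability at least $1-e^{-r}$,
$$D\le2\,\mathbb ED+C\sqrt{mvr}+Cr.$$

**Fact B.4** (Maurey & Pisier, 1976). Let $r$ be the supremum of the types of an infinite-dimensional Banach space. For every $n$, the space contains a subspace $2$-isomorphic to $\ell_r^n$.

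## C Necessity of the Assumptions

**The number of levels.** Let $B_1,\dots,B_N$ list the $n$-element subsets of $[2n]$. Take the uniform measure on $[2n]$, no regularizer, and for $w\in\mathbb R$ the convex losses
$$f_i(w)=\sum_{a:\,i\in B_a}10^a\,(w-a+1)_+ .$$
Then $F(w)=\frac12\sum_a10^a(w-a+1)_+$, so we may take $S=2$. At $w=a$, the terms with index below $a$ add up to less than $0.24\cdot10^a$. Hence $0.5\le F(a)/10^a\le0.62$.

Suppose a $\frac12$-coreset on $[1,10^N]$ has at most $n$ points, with non-negative weights of total $c$. Choosing $B_a$ to contain it gives $c\le0.93$. Choosing $B_a$ disjoint from it gives $\hat F(a)\le0.24\,c\cdot10^a<F(a)/2$, a contradiction. Since $\log\Lambda=O(n)$, size $\Omega(\log\Lambda)$ is necessary.

**One linear form per loss.** In the same example, replace $(w-a+1)_+$ by $(w_1-(a-1)w_2)_+$. The losses are now convex and positively homogeneous on $\mathbb R^2$, and still $S=2$. By scaling, more than $n$ points are needed even on a single level.

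**Convexity.** Take the sigmoid loss with no regularizer and the data of Theorem 1.6(a), with $n$ arbitrary. Then $1/4\le F\le3/4$, so we may take $S=4$. Varying $n$ coordinates missed by a subset changes $F$ by any amount below $1/4$ and leaves $\hat F$ fixed. So every $\frac1{10}$-coreset has more than $n$ points.
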